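# Covariance-Adaptive Regret Bounds for Stochastic Bandits with Side Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic bandit with side observations, pulling an arm also reveals the rewards of its neighbors in a graph. The clique-cover bound of Caron, Kveton, Lelarge and Bhagat, like its later refinements, treats these observations only as extra samples of individual arms. We show how to use their correlation as well. For any bounded joint reward law with a unique best arm, we give a policy whose finite-time regret is governed by a network design program built on the unknown covariance. Up to a universal constant, its coefficient of $\ln n$ is at most the clique-cover, independent-set and linear-programming coefficients. It can be smaller by an unbounded factor than that of any guarantee based on the marginal laws alone. For small gaps, we prove a matching lower bound on a class of laws that includes independent and elliptical rewards. Learning the covariance costs a factor $\sqrt K$ in the lower-order terms, where $K$ is the number of arms, and we prove that this factor is necessary. We also disprove the bound originally stated for UCB-MaxN.

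## 1 INTRODUCTION

A stochastic bandit policy pulls one of $K$ arms in each round and collects a random reward. Its regret $R(n)$ is its shortfall over $n$ rounds against the best arm. When arm $i$ has mean $\Delta_i$ below the best, UCB1 [3] has expected regret of order $\sum_i\Delta_i^{-1}\ln n$, the sum being over suboptimal arms.

Caron et al. [5] studied the case where each pull also reveals the rewards of neighboring arms in a graph. For their policy UCB-N they proved

$$\mathbb E[R(n)]\le 8A\ln n+\Big(1+\frac{\pi^2}3\Big)\sum_i\Delta_i,\qquad A=\min_{\mathcal C}\sum_{C\in\mathcal C}\frac{\max_{i\in C}\Delta_i}{\min_{i\in C}\Delta_i^2},\tag{1}$$

where $\mathcal C$ ranges over clique coverings of the suboptimal arms. Later work lowered $A$ to the value $c^*$ of a covering linear program. Up to a constant factor, no coefficient that depends only on the graph and the gaps can beat $c^*$.

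Rewards seen in the same round, however, are often dependent. In the recommendation experiments of [5], a user and her friends all react to the same movie. Differences between their rewards can then be much less noisy than the rewards themselves, and such differences can be added along a path to compare distant arms.

We make three contributions.

1. We define two design values $\Gamma$ and $\Psi$ from the graph, the gaps and the covariance. Our policy Flow-N knows neither the gaps nor the covariance, and achieves (Theorem 3)
$$\mathbb E[R(n)]=O(\Gamma\ln n)+\widetilde O\big(\sqrt K\,(\Gamma\sqrt{\ln n}+\Psi)\big),\qquad \Gamma\le4c^*\le4A.$$
Here $\widetilde O$ hides powers of $\ln(K\ln n/\Delta_{\min})$, where $\Delta_{\min}$ is the least positive gap. Every connected, non-complete graph has Bernoulli instances with gaps $\Delta$ on which $\Gamma,\Psi=O(K)$ while $c^*\ge1/\Delta$. On these, the dependence on $1/\Delta$ drops from linear to polylogarithmic, at every horizon.
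2. We prove lower bounds that match both the coefficient $\Gamma$ (Theorem 1) and the factor $\sqrt K$ (Theorem 4).
3. We show that Theorem 3 of [5], which claims the coefficient $8A$ for the policy UCB-MaxN, is false (Proposition 1).

Unlike (1), our upper bound assumes a unique best arm and a known horizon, and its universal constant is not optimized.

## 2 RELATED WORK

Lai and Robbins [12] established logarithmic lower bounds for stochastic bandits. Mannor and Shamir [14] introduced side observations for adversarial rewards, and Caron et al. [5] brought them to the stochastic setting.

One line of work replaces cliques by independent sets. Following Cohen et al. [6], Lykouris et al. [13] bounded the regret of UCB-N in terms of
$$H=\max_I\sum_{i\in I}\Delta_i^{-1},$$
where $I$ ranges over independent sets of suboptimal arms. Mehta [16] sharpened their bound to $O(H\ln(2\alpha)\ln(Kn))$, with $\alpha$ the independence number. These results allow dependent rewards but gain nothing from the dependence.

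A second line plans exploration by linear programming. It starts with Buccapatnam et al. [4] and includes asymptotic results for Gaussian observations [24, 1]. The closest work to ours is that of Marinov et al. [15]. They obtain regret $O(c^*\ln n+d^*\ln^2(1/\Delta_{\min}))$ plus a polynomial in $K$, where $d^*$ is a second covering value. Our $\Gamma$ and $\Psi$ are covariance-dependent versions of $c^*$ and $d^*$.

General theories of asymptotic optimality [9, 8] can account for dependence under regularity assumptions. In particular, finitely valued rewards form a partial monitoring game, for which Komiyama et al. [11] attain the exact asymptotic constant under uniqueness and regularity conditions. Their policy optimizes over laws on the joint outcomes, of which there are $2^K$ for binary rewards. The non-asymptotic theory of [22] has remainders that grow with the covering dimension of the model class. We need only second moments and convex programs of polynomial size.

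Covariance has been exploited in semi-bandits [7, 17], in best-arm identification [18], and through control variates [21]. We also borrow three known devices:

- writing a reward difference as a sum of observable terms, as in partial monitoring (see [11]);
- elimination with designs weighted by regret [23, 15];
- finding a candidate arm at low confidence and then verifying it [10, 8].

## 3 SIDE OBSERVATIONS

Let $G$ be a known undirected graph on $K\ge2$ arms, and let $N(j)$ consist of $j$ and its neighbors. In each round a fresh vector $X\in[0,1]^K$ is drawn from an unknown law $P$ with mean $\mu$ and covariance $\Sigma$. Its coordinates may be dependent. Pulling $j$ earns $X_j$ and reveals $X_{N(j)}$.

We assume a unique best arm $b$ and write $\Delta_i=\mu_b-\mu_i$. If $T_j(n)$ counts the pulls of $j$, then $\mathbb E[R(n)]=\sum_j\Delta_j\mathbb E[T_j(n)]$. We write $e_i$ for a coordinate vector and $x(S)=\sum_{j\in S}x_j$. The symbol $\lesssim$ denotes an inequality up to a universal constant.

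A *flow* from $a$ to $i$ is a family of vectors $w_1,\dots,w_K\in\mathbb R^K$ such that $w_j$ is supported on $N(j)$ and $\sum_jw_j=e_a-e_i$. Pulling $j$ reveals $\langle w_j,X\rangle$, and the means of these $K$ quantities add up to $\mu_a-\mu_i$.

Fix an anchor arm $a$, a nonempty set of targets $i\ne a$ with tolerances $\theta_i\in(0,1]$, and prices $p_j\ge0$. The *design value* $\Phi$ is the infimum of $\sum_jp_jx_j$ over all $x\ge0$ such that each target $i$ has a flow $(w_{ij})_j$ from $a$ with

$$\sum_j\frac{\operatorname{Var}\langle w_{ij},X\rangle}{x_j}\le\theta_i^2,\qquad \|w_{ij}\|_1\le\theta_ix_j\quad\text{for all }j.\tag{2}$$

Here $0/0=0$. The two constraints control the variance term and the range term of Bernstein's inequality. This is a second-order cone program of size polynomial in $K$, and the infimum is attained when all prices are positive. Increasing $x$ preserves feasibility.

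The *blind* value $\Phi^\circ$ is defined in the same way with $\|w\|_1^2$ in place of $\operatorname{Var}\langle w,X\rangle$. It can be computed without knowing $\Sigma$, and $\Phi\le\Phi^\circ$.

Two instances of the program, both anchored at $b$, will describe the regret:

- $\Gamma$ has prices $\Delta_j$, targets all $i\ne b$, and tolerances $\Delta_i$.
- $\Psi(\varepsilon)$ has prices $\Delta_j+\varepsilon$, targets $\{i\ne b:\Delta_i\le\varepsilon\}$, and tolerance $\varepsilon$. We set $\Psi=\sup_{\Delta_{\min}\le\varepsilon\le1}\Psi(\varepsilon)$.

Every flow has $\sum_j\|w_j\|_1\ge2$, so $\Psi\ge2$. Table 1 collects the notation.

| | |
|---|---|
| $b$ | the best arm |
| $\Gamma$ | cost of verifying that $b$ is best |
| $\Psi$ | largest cost of comparing near-optimal arms |
| $\Gamma^\circ,\Psi^\circ$ | their blind versions |
| $L$ | $\ln(Kn/\Delta_{\min})$ |
| $\ell$ | $\ln(2K\ln n/\Delta_{\min})$ |

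Table 1: Notation

### 3.1 LOWER BOUND

A policy, which may depend on the horizon, is *uniformly good* if $\mathbb E[R(n)]=o(n^c)$ for every $c>0$ and every law with a unique best arm.

We say that $P$ has *affine regressions* if $\mathbb E[X\mid X_{N(j)}]$ is an affine function of $X_{N(j)}$ for every $j$. Independent rewards have this property. So do elliptical laws and, when $G$ is a tree, binary Markov fields on $G$.

**Theorem 1.** *Suppose that $P$ has affine regressions and that $\Sigma$ has least eigenvalue $\lambda>0$. Then every uniformly good policy satisfies*
$$\liminf_{n\to\infty}\frac{\mathbb E[R(n)]}{\ln n}\ge\Gamma-\frac K{\lambda^2}\sum_j\Delta_j.$$

*Proof.* We may assume that the limit inferior is finite. Take a subsequence attaining it along which $\mathbb E[T_j(n)]/\ln n\to x_j$ for all $j\ne b$. Let $\Sigma_j$ be the covariance of $X_{N(j)}$, and put $\|v\|_{(j)}^2=v_{N(j)}^\top\Sigma_j^{-1}v_{N(j)}$. Let $\mathcal V$ be the space of vectors that vanish on $N(b)$.

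Fix $i\ne b$, and consider $v\in\mathcal V$ with $v_i>\Delta_i$.

First suppose that $\|\Sigma^{-1}v\|_1<1/2$. Define a law $Q$ by $dQ/dP=1+\langle\Sigma^{-1}v,X-\mu\rangle$. Its mean is $\mu+v$, so $b$ is suboptimal under $Q$. Since regressions are affine, the density of $Q_{N(j)}$ with respect to $P_{N(j)}$ is
$$1+v_{N(j)}^\top\Sigma_j^{-1}(X-\mu)_{N(j)},$$
and it is at least $1/2$. The inequality $-\ln(1+z)\le-z+z^2$ for $z\ge-1/2$ gives $\mathrm{KL}(P_{N(j)},Q_{N(j)})\le\|v\|_{(j)}^2$, which is zero for $j=b$.

If $Q$ has a unique best arm, the chain rule, data processing and uniform goodness give
$$\sum_{j\ne b}\mathbb E_P[T_j(n)]\,\|v\|_{(j)}^2\ge\mathrm{kl}\Big(\frac{\mathbb E_P[T_b(n)]}n,\frac{\mathbb E_Q[T_b(n)]}n\Big)\ge(1-o(1))\ln n,$$
where $\mathrm{kl}$ is the Bernoulli divergence. Hence $\sum_{j\ne b}x_j\|v\|_{(j)}^2\ge1$. The best arm of $Q$ is unique for a dense set of such $v$, so this inequality holds for all of them.

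Now suppose that $\|\Sigma^{-1}v\|_1\ge1/2$. Then $\|v\|_2^2\ge\lambda^2/(4K)$. Since $\|v\|_{(j)}^2\ge v_j^2/\operatorname{Var}X_j\ge4v_j^2$, we get $\sum_{j\ne b}\|v\|_{(j)}^2\ge\lambda^2/K$.

Put $x_j'=x_j+K/\lambda^2$ and $J(v)=\sum_{j\ne b}x_j'\|v\|_{(j)}^2$, a positive definite form on $\mathcal V$. In both cases $J(v)\ge1$. By homogeneity, $v_i^2\le\Delta_i^2J(v)$ for all $v\in\mathcal V$. Let $h\in\mathcal V$ represent the functional $v\mapsto v_i$ in the inner product of $J$. Then $J(h)\le\Delta_i^2$.

For $j\ne b$, set $w_j=-x_j'\Sigma_j^{-1}h_{N(j)}$. The vector $e_i+\sum_{j\ne b}w_j$ is orthogonal to $\mathcal V$, so it is supported on $N(b)$. Thus $w_b=e_b-e_i-\sum_{j\ne b}w_j$ completes a flow from $b$ to $i$. It satisfies
$$\sum_{j\ne b}\frac{\operatorname{Var}\langle w_j,X\rangle}{x_j'}=J(h)\le\Delta_i^2,$$
and, for $j\neq b$,
$$\|w_j\|_1^2\le\frac K\lambda\operatorname{Var}\langle w_j,X\rangle\le\frac K\lambda\Delta_i^2x_j'\le(\Delta_ix_j')^2.$$
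So for any $\eta>0$, the vector $(1+\eta)x'$ with a large enough weight on $b$ is feasible for $\Gamma$. That weight is free, hence $\Gamma\le\sum_{j\ne b}\Delta_jx_j'$. □

**Remark.** If $b$ is adjacent to every arm, then $\Gamma=0$. Otherwise take $i\notin N(b)$. Applying Cauchy–Schwarz to the $i$-th coordinates of a flow shows that (2) forces $x(N(i))\ge\lambda/\Delta_i^2$. Therefore
$$\Gamma\ge\lambda\Delta_{\min}/\Delta_{\max}^2.\tag{3}$$
When the gaps shrink proportionally and $\lambda$ stays bounded below, the bound of Theorem 1 is thus $(1-o(1))\Gamma$.

### 3.2 COMPARISON WITH KNOWN BOUNDS

The covering values of [15], with a continuous scale parameter in $d^*$, are
$$c^*=\min\Big\{\sum_j\Delta_jx_j:\ x\ge0,\ x(N(i))\ge\Delta_i^{-2}\text{ for }i\ne b\Big\},$$
$$d^*=\sup_{\Delta_{\min}\le\varepsilon\le1}\min\Big\{\sum_j(\Delta_j+\varepsilon)x_j:\ x\ge0,\ x(N(i))\ge\varepsilon^{-2}\text{ if }\Delta_i\le\varepsilon\Big\}.$$

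**Lemma 1.** *If $x(N(a))$ and $x(N(i))$ are at least $\theta_i^{-2}$ for every target $i$, then $4x$ is feasible for the blind program. Moreover,*
$$\Gamma\le\Gamma^\circ\le4c^*\le4H\le4A,\qquad\Psi\le\Psi^\circ\le4d^*\le12H.$$

*Proof.* Consider the flow
$$w_j=x_j\Big(\frac{\mathbf 1\{j\in N(a)\}}{x(N(a))}e_a-\frac{\mathbf 1\{j\in N(i)\}}{x(N(i))}e_i\Big).$$
It has $\|w_j\|_1\le2\theta_i^2x_j$ and $\sum_j\|w_j\|_1=2$, so $\sum_j\|w_j\|_1^2/x_j\le4\theta_i^2$. This proves the first claim, and with it $\Psi^\circ\le4d^*$. It also gives $\Gamma^\circ\le4c^*$, because $x_b$ is free there.

Build an independent set greedily from the suboptimal arms in order of increasing gap, and give each member $j$ the weight $\Delta_j^{-2}$. This is feasible for $c^*$, so $c^*\le H$. An independent set meets each clique at most once, so $H\le A$.

Finally, let $I$ be a maximal independent subset of $\{i\ne b:\Delta_i\le\varepsilon\}$. The weight $\varepsilon^{-2}$ on $I\cup\{b\}$ is feasible for $d^*$ and costs at most $3|I|/\varepsilon\le3H$. □

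The second policy of [5], UCB-MaxN, selects the arm $i$ maximizing $\overline X_i+\sqrt{2\ln t/O_i}$, where $O_i$ counts the observations of $i$. It then pulls the empirically best arm of $N(i)$. Theorem 3 of [5] states that its regret is at most $8A\ln n+O(1)$. This fails, even for independent rewards.

**Proposition 1.** *For every $m\ge1$ there is an instance with $K=2m+1$ and $A\le3$ on which UCB-MaxN has regret at least $(m-o(1))\ln n$.*

*Proof.* Take an isolated arm $b$ and two cliques $\{y_1,\dots,y_m\}$ and $\{z_1,\dots,z_m\}$, joined by the edges $y_rz_r$. Rewards are deterministic: $1$ for $b$, $1/2$ for each $z_r$, and $0$ for each $y_r$. The two cliques give $A\le1+2$.

Unobserved arms have infinite index, so every arm has been observed after $K$ rounds. No $y_r$ is pulled afterwards, since every neighborhood containing a $y$-arm also contains a $z$-arm. Hence $O_{y_r}\le K+T_{z_r}(n)$.

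If $T_b(n)\le n/2$, the regret is at least $n/4$. Otherwise, at the last pull of $b$, its index is $1+o(1)$ and is the largest. This forces $O_{y_r}\ge(2-o(1))\ln n$ for every $r$. So each $z_r$ contributes regret at least $(1-o(1))\ln n$. □

The proof in [5] assumes that the pulled arm has the largest index, which need not hold for UCB-MaxN. The bound (1) for UCB-N is unaffected.

### 3.3 COMPARE PROCEDURE

We first estimate $\mu_a-\mu_i$ for all targets at a price close to $\Phi$, without knowing $\Sigma$. The *price* of a run is the sum of $p_j$ over its pulls. The inputs are an anchor, targets with tolerances, prices in $(0,1]$, and a confidence parameter $\tau\ge\ln(100K)$. Put
$$\Lambda=\ln^3\frac{K\tau}{p_{\min}\theta_{\min}}.$$

Given a solution $(x,w)$ of a design program and centers $\nu_j\in[0,1]^K$, a *draw* pulls an arm $J$ with probability $x_J/\|x\|_1$. For each target it records
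$$Z_i=\sum_j\langle w_{ij},\nu_j\rangle+U_i,\qquad U_i=\frac{\|x\|_1}{x_J}\langle w_{iJ},X-\nu_J\rangle.$$
These variables satisfy
$$\mathbb E Z_i=\mu_a-\mu_i,\qquad|U_i|\le\theta_i\|x\|_1,\qquad\mathbb EU_i^2=\|x\|_1\sum_j\frac{\mathbb E\langle w_{ij},X-\nu_j\rangle^2}{x_j}.\tag{4}$$

**Algorithm 1** Compare

For $\beta=1,2,4,\dots$, as long as $\beta\le\tau\Phi^\circ$, run the following *trial* on fresh samples.

1. *Pilot.* Pull each arm $j$ exactly $m_j=\lfloor\beta/(Kp_j)\rfloor$ times. Let $\nu_j$ be the mean of the observed vectors $X^{j,s}$, with $\nu_j=0$ if $m_j=0$. For $w$ supported on $N(j)$, set
$$S_j(w)=\frac{\sum_{s\le m_j}\langle w,X^{j,s}-\nu_j\rangle^2+\Lambda\|w\|_1^2}{m_j+1}.$$
2. *Design.* Solve (2) with $S_j(w_{ij})$ in place of the variance. Call the solution $(x,w)$ and its value $\widehat\Phi$.
3. *Sampling.* Make $M=\lceil\beta\|x\|_1/\widehat\Phi\rceil$ draws. Let $\hat d_i$ and $\hat v_i$ be the empirical mean and variance of $Z_i$.
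4. *Test.* Return $\hat d$ if $\sqrt{2\hat v_i\tau/M}+6\theta_i\|x\|_1\tau/M\le\theta_i/16$ for every target.

*Fallback.* If no trial returns, make $\lceil2^{11}\tau\|x\|_1\rceil$ draws from the blind solution with all $\nu_j=0$, and return the empirical means.

A run is *accurate* if $|\hat d_i-(\mu_a-\mu_i)|\le\theta_i/16$ for every target.

**Theorem 2.** *Compare is accurate with probability at least $1-12K^2\theta_{\min}^{-2}e^{-\tau/2}$. Its expected price is*
$$\lesssim1+\min\big\{\Phi^\circ\tau,\ \Phi\,(\tau+\sqrt{K\Lambda\tau})\big\}.$$

The flows are chosen after the pilot, so the proof needs a second-moment bound that is uniform in $w$. Bounds of this kind are known [20]. We include a proof, which uses the sparsification argument of [19].

**Lemma 2.** *Let $Y,Y_1,\dots,Y_m$ be i.i.d. in $[-1,1]^d$. With probability at least $1-\delta$, every $w\in\mathbb R^d$ satisfies*
$$m\,\mathbb E\langle w,Y\rangle^2\lesssim\sum_s\langle w,Y_s\rangle^2+\|w\|_1^2\big(\ln(2d)\ln^2(2m)+\ln(1/\delta)\big).$$

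*Proof.* Assume $\|w\|_1=1$. Let $\gamma$ range over the numbers $2^{-k}\ge m^{-1/2}$ with $k\ge1$, and put $s_\gamma=\lceil2\gamma^{-2}\ln(2m)\rceil$.

The vector $w$ is the mean of a random signed coordinate vector. Let $\tilde w$ be the average of $s_\gamma$ independent copies of that random vector. By Hoeffding's inequality, for each fixed $y\in[-1,1]^d$, the event $|\langle\tilde w-w,y\rangle|>\gamma$ has probability at most $1/m$. Whatever $w$ is, $\tilde w$ lies in a fixed set of size at most $(2d)^{s_\gamma}$.

Let $\widehat{\mathbb P}$ be the empirical law and $z_\gamma=s_\gamma\ln(2d)+\ln(1/(\delta\gamma))$. The multiplicative Chernoff bound and a union bound show that, with probability at least $1-\delta$, for all $\gamma$ and all possible $\tilde w$,
$$\mathbb P(|\langle\tilde w,Y\rangle|>2\gamma)\le2\widehat{\mathbb P}(|\langle\tilde w,Y\rangle|>2\gamma)+8z_\gamma/m.$$
Averaging over $\tilde w$ gives
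$$\mathbb P(|\langle w,Y\rangle|>3\gamma)\le2\widehat{\mathbb P}(|\langle w,Y\rangle|>\gamma)+(8z_\gamma+3)/m.$$
Multiply by $\gamma^2$ and sum over the at most $\log_2m$ values of $\gamma$. The claim follows because, for $|y|\le1$,
$$y^2\le\frac{36}m+36\sum_\gamma\gamma^2\mathbf 1\{|y|>3\gamma\},\qquad\sum_\gamma\gamma^2\mathbf 1\{|y|>\gamma\}\le\frac43y^2.\qquad\square$$

*Proof of Theorem 2.* We use two standard inequalities.

- **(E)** For $M$ i.i.d. variables in an interval of length $B$ with empirical variance $\hat v$, the empirical mean is within $\sqrt{2\hat v\tau/M}+3B\tau/M$ of the mean with probability at least $1-3e^{-\tau}$ [2, Theorem 1].
- **(C)** A sum of independent $[0,B]$-valued variables with total mean at most $V$ exceeds $2V+Bz$ with probability at most $e^{-z}$. This is Chernoff's bound with parameter $1/B$.

*Accuracy.* Condition on the pilot. By (4) and (E), a given trial returns an inaccurate answer with probability at most $3Ke^{-\tau}$.

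In the fallback, $\mathbb EU_i^2\le\theta_i^2\|x\|_1$. Bernstein's inequality bounds every error by $\theta_i(2^{-5}+2^{-10})\le\theta_i/16$, except with probability $2Ke^{-\tau}$.

Lemma 1 gives $\Phi^\circ\le4K\theta_{\min}^{-2}$, so the trials and the fallback number at most $4K\tau\theta_{\min}^{-2}$ in all. A union bound and $\tau e^{-\tau/2}\le1$ give the first claim.

*The blind bound.* A pilot has price at most $\beta$. A draw has expected price $\widehat\Phi/\|x\|_1\le1$, so a trial has expected price at most $3\beta$. The fallback has expected price at most $2^{11}\tau\Phi^\circ+1$. The total is $\lesssim1+\tau\Phi^\circ$.

*The adaptive bound.* We show that a trial with large enough $\beta$ returns with probability at least $3/4$. Each of the following three steps fails with probability at most $1/16$.

(i) For each $j$, apply Lemma 2 with $\delta=1/(16K)$ to the vector $(X_{N(j)},1)$ and the weights $(w,-\langle w,\nu_j\rangle)$. Since $m_j\le4\tau/(p_{\min}\theta_{\min}^2)$, we obtain
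$$\mathbb E\langle w,X-\nu_j\rangle^2\lesssim S_j(w)\tag{5}$$
for all $j$ and all $w$ supported on $N(j)$. The expectation is over a fresh $X$. When $m_j=0$, (5) holds trivially.

(ii) Let $(x^*,w^*)$ attain $\Phi$. Since $m_j+1\ge\beta/(Kp_j)$ and $\|w_{ij}^*\|_1\le\theta_ix_j^*$,
$$\sum_j\frac{\|w_{ij}^*\|_1^2}{(m_j+1)x_j^*}\le\theta_i^2\sum_j\frac{Kp_jx_j^*}\beta=\theta_i^2\frac{K\Phi}\beta.\tag{6}$$
Replacing $\nu_j$ by $\mu$ can only increase $S_j$. The variables
$$\frac{\langle w_{ij}^*,X^{j,s}-\mu\rangle^2}{(m_j+1)x_j^*},$$
indexed by $(j,s)$, are independent and have total mean at most $\theta_i^2$. Each is bounded by the right side of (6). Apply (C) with $z=\ln(16K)\le\Lambda$ to each target, and use (6) for the term in $\Lambda$. This gives
$$\sum_j\frac{S_j(w_{ij}^*)}{x_j^*}\le\kappa\theta_i^2,\qquad\kappa=2\Big(1+\frac{K\Lambda\Phi}\beta\Big).$$
So $\kappa x^*$ is feasible in the design step, and $\widehat\Phi\le\kappa\Phi$.

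(iii) By (4) and (5), the chosen design has $\mathbb EU_i^2\lesssim\theta_i^2\|x\|_1$. Applying (C) with $z=\tau$ to the $M$ values of $U_i^2$ gives, for all targets,
$$\hat v_i\lesssim\theta_i^2\|x\|_1+\theta_i^2\|x\|_1^2\tau/M.$$

Put $\rho=M/\|x\|_1$, so that $\rho\ge\beta/(\kappa\Phi)$ by (ii). By (iii), the left side of the test is $\lesssim\theta_i(\sqrt{\tau/\rho}+\tau/\rho)$. The test therefore passes once $\beta/(\kappa\Phi\tau)$ exceeds a universal constant. This holds whenever
$$\beta\ge\beta^*:=1+c\,\Phi(\tau+\sqrt{K\Lambda\tau}),$$
for a universal $c$.

Regard the fallback as a last trial, whose $\beta$ is the first one above $\tau\Phi^\circ$. It too has expected price $\lesssim\beta$. Beyond $\beta^*$, each doubling of $\beta$ occurs with conditional probability at most $1/4$. The expected total price is thus $\lesssim\beta^*\sum_{k\ge0}(2/4)^k\lesssim\beta^*$. □

## 4 FLOW-N POLICY

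The policy first finds a candidate arm by elimination, at a confidence level that depends on $n$ only through $\ln\ln n$. Elimination also estimates every gap within a factor of four. These estimates become the prices and tolerances of a high-confidence check of the candidate. Eliminated arms can still be pulled, since they may carry flow between better arms.

**Algorithm 2** Flow-N

For epochs $r=1,2,4,8,\dots$, set $u_r=2^rK\ln n$ and proceed as follows. Stop after $n$ pulls.

1. Make all arms active.
2. *Elimination.* For $\varepsilon=1,\frac12,\dots,2^{-r}$, as long as at least two arms are active:
   - Set $p_j=\varepsilon$ for every active $j$. Inactive arms keep their prices.
   - Choose any active anchor $a$. Call Compare on the other active arms, with tolerance $\varepsilon$ and $\tau=100\ln u_r$.
   - With $\hat d_a=0$, deactivate each $i$ such that $\hat d_i-\min_{k\text{ active}}\hat d_k>3\varepsilon/8$.
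3. *Verification.* If a single arm $a$ is active:
   - Set $p_a=u_r^{-8}$. Call Compare with anchor $a$, targets all $i\ne a$, tolerances $\theta_i=p_i$, and $\tau=100\ln u_r+2\ln n$.
   - If $\hat d_i>p_i/16$ for all $i\ne a$, commit to $a$ for the remaining rounds.

**Theorem 3.** *For every graph, every law on $[0,1]^K$ with a unique best arm, and every $n\ge3$, Flow-N satisfies*
$$\mathbb E[R(n)]\lesssim\min\Big\{\Gamma^\circ L,\ \Gamma\big(L+\sqrt{K\ell^3L}\big)\Big\}+\ell^2\min\big\{\Psi^\circ,\ \ell\sqrt K\,\Psi\big\}.$$

*Proof.* Let all epochs run to completion, even past round $n$, and charge $n$ for committing to a suboptimal arm. This only increases the regret. Each call uses fresh samples, so Theorem 2 applies conditionally on the past. A call is *clean* if all earlier calls of its epoch were accurate. This is determined before the call starts.

*Invariant.* At a clean elimination call, $b$ is active, every active arm has $\Delta_i\le\varepsilon$, and every inactive arm has
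$$p_j/4<\Delta_j\le p_j.\tag{7}$$
This holds at $\varepsilon=1$. If the call is accurate, then $\hat d_i-\min_k\hat d_k$ is within $\varepsilon/8$ of $\Delta_i$. So $b$ stays active, the remaining arms have $\Delta_i\le\varepsilon/2$, and the deactivated arms have $\Delta_i>\varepsilon/4$. The invariant follows by induction.

A clean verification therefore has $a=b$ and satisfies (7) for all $j\ne b$. If it is accurate, then $\hat d_i>3p_i/16$ and the policy commits. In every clean call the prices dominate the gaps, so the expected regret of the call is at most its expected price.

Let $r^*$ be the first epoch with $2^{-r}\le\Delta_{\min}$. An epoch $r\ge r^*$ whose calls are all accurate ends by committing to $b$. We also have $r^*\lesssim\ell$ and $\ln u_{r^*}\lesssim\ell$. Hence $\Lambda\lesssim\ell^3$ in all calls up to epoch $r^*$.

*Failures.* Epoch $r$ has at most $r+2\le u_r$ calls. Each is inaccurate with probability at most $12u_r^{-48}$. So the epoch contains an inaccurate call with probability at most $u_r^{-45}$.

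Whatever the history, each call has $\Phi^\circ\le4u_r^2$, $\tau\lesssim u_r$ and $p_{\min}\ge u_r^{-8}$. By Theorem 2 it makes $\lesssim u_r^{11}$ pulls in expectation. Three contributions to the regret are then $O(1)$.

- Calls that are not clean contribute $\lesssim\sum_ru_r^{-45}u_r^{12}$.
- For $r\ge r^*$, epoch $2r$ is reached with probability at most $u_r^{-45}$. Since $u_{2r}\le u_r^2$, the epochs after $r^*$ contribute $\lesssim\sum_ru_r^{-45}u_r^{24}$.
- A wrong commitment requires an inaccurate verification, which in epoch $r$ has probability at most $u_r^{-45}/n$. This contributes at most $\sum_ru_r^{-45}$.

It remains to bound the clean calls of the epochs $r\le r^*$.

*Elimination.* Two arms are active in such a call, so $\varepsilon\ge\Delta_{\min}$. By (7), $p_j\le4(\Delta_j+\varepsilon)$ for all $j$.

Let $x$ be feasible for $\Psi(\varepsilon)$. Subtracting its flow from $b$ to $a$ from its flow from $b$ to $i$ gives a flow from $a$ to $i$, where the flow from $b$ to itself is zero. By the triangle inequality, $4x$ is feasible for the call. Thus $\Phi\le16\Psi$, and in the same way $\Phi^\circ\le16\Psi^\circ$.

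There are at most $4r^*\lesssim\ell$ such calls, each with $\tau\lesssim\ell$. By Theorem 2 and $\Psi\ge2$, together they contribute $\lesssim\ell^2\min\{\Psi^\circ,\ell\sqrt K\Psi\}$.

*Verification.* Write $u=u_r$. By (7), $\Delta_{\min}>2^{-r}/4$, so $\Gamma\le\Gamma^\circ\le4K/\Delta_{\min}\lesssim u$.

Take $(x,w)$ feasible for $\Gamma$ with cost at most $\Gamma+u^{-2}$. Then $\sum_{j\ne b}x_j\lesssim u^2$, and so
$$\|w_{ib}\|_1\le2+\sum_{j\ne b}\|w_{ij}\|_1\lesssim u^2.$$
Double each $x_j$ with $j\ne b$, and replace $x_b$ by a large enough constant times $u^6$. The result still satisfies (2) with tolerances $\Delta_i$, hence also with the larger tolerances $p_i$. Since $p_b=u^{-8}$, the call has $\Phi\le8\Gamma+O(u^{-2})$. The same argument gives $\Phi^\circ\le8\Gamma^\circ+O(u^{-2})$.

In this call $\tau\lesssim\min\{L,u\}$, $K\le u$ and $\Lambda\lesssim\ln^3u$. Theorem 2 bounds its expected price by a constant times
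$$1+\min\big\{\Gamma^\circ L,\ \Gamma(L+\sqrt{K\ell^3L})\big\}.$$
Each clean verification is the last call with conditional probability at least $1/2$, so there are at most two of them in expectation. Adding all contributions, and using $\Psi\ge2$ to absorb constants, proves the theorem. □

**Remark.** By Lemma 1, the blind terms alone give
$$\mathbb E[R(n)]\lesssim c^*L+d^*\ell^2\lesssim H(L+\ell^2).$$
This has the form of the guarantee in [15] and, unlike (1), contains no term linear in $K$. The adaptive terms give $\limsup_n\mathbb E[R(n)]/\ln n\lesssim\Gamma$, the coefficient of Theorem 1.

## 5 EXAMPLES

We evaluate the bound on two families. The first shows how much correlation can save. The second shows the cost of discovering it.

### 5.1 FRIENDS WHO AGREE

Suppose that all positive gaps lie in $[\Delta,2\Delta]$. Suppose also that each arm is joined to $b$ by a path along which the edge variances $\operatorname{Var}(X_j-X_k)$ sum to at most $v$.

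Setting $w_j=e_j-e_k$ for each step $j\to k$ of such a path gives a flow. It satisfies (2) with tolerance $\varepsilon$ when every $x_j$ equals $2/\varepsilon+v/\varepsilon^2$. Therefore
$$\Gamma,\Psi\le3K(2+v/\Delta).$$

For a concrete case, let $G$ be connected and let $b$ have a non-neighbor. In each round, draw one item with a uniform score $U\in[0,1]$, and let $X_j=\mathbf 1\{U\le\mu_j\}$. Take $\mu_b=1/2$ and $\mu_j=1/2-\Delta$ otherwise, with $\Delta\le1/4$. Only the first edge of a path has nonzero variance, so $v\le\Delta$. Theorem 3 gives
$$\mathbb E[R(n)]\lesssim KL+K^{3/2}\big(\sqrt{\ell^3L}+\ell^3\big),$$
which is polylogarithmic in $1/\Delta$. In contrast, $A\ge H\ge c^*\ge1/\Delta$.

No guarantee based on the graph and the marginals can close this gap. Such a guarantee must also hold for independent rewards with the same marginals. For those $\lambda\ge3/16$, so Theorem 1 and (3) force a coefficient of $\ln n$ of at least $3/(16\Delta)-29K^2\Delta$.

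### 5.2 A HIDDEN PATH

**Theorem 4.** *For infinitely many $K$ there are a graph and a horizon $n\le K^4$ with the following property. Every policy has an instance with a unique best arm and $\Delta_{\min}\ge K^{-2}$ on which*
$$\mathbb E[R(n)]\gtrsim\sqrt K\,(\Gamma+\Psi).$$

On these instances $L$ and $\ell$ are $O(\ln K)$. So Theorem 3 is tight there up to logarithmic factors, and its factor $\sqrt K$ cannot be replaced throughout by a smaller power of $K$.

*Proof.* Let $q$ be a positive multiple of $4$, and set
$$g=1/q,\qquad\Delta=q^{-4},\qquad s=q\Delta,\qquad n=q^8/128,\qquad B=q^5/256.$$
Join two arms $a$ and $a'$ by $q^2$ internally disjoint paths $a,z_r,y_r,y_r',z_r',a'$. Then $K=4q^2+2$. Call the interior arms *bridges*.

Let $U$ be uniform on $[0,1]$, and put $W=\mathbf 1\{U\le1/2\}$ and $W'=\mathbf 1\{U\le1/2\pm\Delta\}$. Let $Y_r$ equal $W$ flipped with probability $s$, independently for each $r$. Arms $a$ and $a'$ pay $W$ and $W'$. The bridges $z_r,y_r,y_r',z_r'$ pay $1-2g$ times $W,Y_r,Y_r,W'$ respectively.

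Call this law $P_\pm$, and let $P_{r,\pm}$ be the same law with $Y_r$ never flipped. In all these laws one of $a,a'$ is best, the other has gap $\Delta$, and the bridges have gaps in $[g/2,2g]$.

*Design values.* Under $P_{r,\pm}$, put $c=1/(1-2g)\le2$ and consider the flow
$$w_{z_r}=e_a-ce_{y_r},\qquad w_{y_r}=c(e_{y_r}-e_{y_r'}),\qquad w_{z_r'}=ce_{y_r'}-e_{a'}.$$
Its variances are $0$, $0$ and at most $\Delta$, and its $\ell_1$ norms are at most $4$. For $\Delta\le\varepsilon<g/2$, the weight $4/\varepsilon$ on these three arms compares $a$ with $a'$ at tolerance $\varepsilon$. The cost is $\lesssim g/\Delta=q^3$.

By Lemma 1, the weight $4/\varepsilon^2$ on every arm serves all targets with tolerance $\varepsilon\ge g/2$. The cost is $\lesssim K/g\lesssim q^3$. Hence $\Gamma+\Psi\lesssim q^3$, and it suffices to find $P_{r,\pm}$ with regret $\gtrsim q^4$.

*Regret.* Modify the given policy so that it pulls only $a$ after its $B$-th bridge pull. Let $F_+$ be the event that the modified policy makes $B$ bridge pulls or has $T_a(n)\ge n/4$. Define $F_-$ in the same way with $a'$. Since $B\le n/2$, at least one of the two events occurs. On $F_\pm$, under a law with the same sign, the gaps of the original policy's pulls sum to at least
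$$\min\{Bg/2,\ n\Delta/4\}=q^4/512.$$

We now compare $P_+$ with $P_-$.

- Pulls of $a$, $z_r$ and $y_r$ have the same observation law under both.
- A pull of $a'$ reveals only $W'$, and contributes divergence at most $32\Delta^2$.
- A pull of $y_r'$ or $z_r'$ reveals $(Y_r,W')$. Each of its four values has probability at least $s/4$, and this probability changes by at most $2\Delta$ with the sign. The chi-square bound gives divergence at most $64\Delta^2/s$.

The total divergence under the modified policy is at most $32\Delta^2n+64\Delta^2B/s=1/2$. Pinsker's inequality gives $P_+(F_+)+P_-(F_-)\ge1/2$. Fix a sign with $P_\pm(F_\pm)\ge1/4$.

Under that law, the bridges of some path $r$ receive at most $B/q^2$ pulls in expectation. Only these arms observe $Y_r$. Couple $P_\pm$ with $P_{r,\pm}$ so that the two runs agree until one of these pulls coincides with a flip of $Y_r$. This happens with probability at most $sB/q^2=1/256$. Therefore $P_{r,\pm}(F_\pm)\ge1/8$, and the regret under $P_{r,\pm}$ is at least $q^4/4096$. □

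## 6 CONCLUSION AND FUTURE WORK

Side observations let a policy compare arms under shared noise. Using this replaces the clique and covering coefficients by the design value $\Gamma$, which is at most a constant times larger and can be arbitrarily smaller. The gain holds in finite time and needs no prior knowledge of the covariance. Learning the covariance costs a factor $\sqrt K$ in the lower-order terms, and this factor cannot be avoided.

Three questions remain. Our matching lower bound for $\Gamma$ requires affine regressions and small gaps, and for other laws nonlinear functions of a neighborhood may do better than flows. Our analysis does not cover ties for the best arm. Finally, Flow-N solves global convex programs, and it is open whether a local index rule in the style of UCB-N can obtain the same guarantee.

## References

[1] A. Atsidakou, O. Papadigenopoulos, C. Caramanis, S. Sanghavi, S. Shakkottai. Asymptotically-optimal Gaussian bandits with side observations. arXiv:2505.10698.

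[2] J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.

[3] P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

[4] S. Buccapatnam, F. Liu, A. Eryilmaz, N. Shroff. Reward maximization under uncertainty: leveraging side-observations on networks. arXiv:1704.07943.

[5] S. Caron, B. Kveton, M. Lelarge, S. Bhagat. Leveraging side observations in stochastic bandits. *UAI*, 2012. arXiv:1210.4839.

[6] A. Cohen, T. Hazan, T. Koren. Online learning with feedback graphs without the graphs. arXiv:1605.07018.

[7] R. Degenne, V. Perchet. Combinatorial semi-bandit with known covariance. *NIPS*, 2016.

[8] K. Dong, T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. arXiv:2206.02326.

[9] T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 1997.

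[10] Z. Karnin. Verification based solution for structured MAB problems. *NIPS*, 2016.

[11] J. Komiyama, J. Honda, H. Nakagawa. Regret lower bound and optimal algorithm in finite stochastic partial monitoring. arXiv:1509.09011.

[12] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[13] T. Lykouris, É. Tardos, D. Wali. Feedback graph regret bounds for Thompson Sampling and UCB. *ALT*, 2020. arXiv:1905.09898.

[14] S. Mannor, O. Shamir. From bandits to experts: on the value of side-observations. arXiv:1106.2436.

[15] T. Marinov, M. Mohri, J. Zimmert. Stochastic online learning with feedback graphs: finite-time and asymptotic optimality. arXiv:2206.10022.

[16] N. Mehta. An improved regret analysis for UCB-N and TS-N. arXiv:2305.04093.

[17] P. Perrault, V. Perchet, M. Valko. Covariance-adapting algorithm for semi-bandits with application to sparse outcomes. *COLT*, 2020.

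[18] E. M. Saad, G. Blanchard, N. Verzelen. Covariance-adaptive best arm identification. *NeurIPS*, 2023.

[19] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.

[20] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

[21] A. Verma, M. Hanawal. Stochastic multi-armed bandits with control variates. *NeurIPS*, 2021.

[22] A. Wagenmaker, D. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. *COLT*, 2023.

[23] A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

[24] Y. Wu, A. György, C. Szepesvári. Online learning with Gaussian payoffs and side observations. arXiv:1510.08108.
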